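# Lazy Networks on Arbitrary Data: Bias, Variance and Ensembles for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact theories of double descent usually start from a model of the data. We give one that does not. Consider a two-layer network with all weights trained in the lazy regime, on an arbitrary fixed data set, with a smooth convex loss and about as many parameters as samples. We prove that its predictions have the same statistics as those of an infinitely wide network modified in two ways: each neuron is preconditioned by a matrix, and training starts from a Gaussian random function. Both modifications are determined by self-consistent equations on the training set. This gives the test error of ensembles of any size, on both sides of the interpolation threshold. The infinite ensemble is a kernel machine with a preconditioned kernel and a smoothed loss. The known plateau of the bias arises when both corrections are trivial, and we solve an example in which it fails.

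## 1 Introduction

The test error of a large model often peaks at the interpolation threshold and then decreases a second time. Geiger et al. [2] attributed the second descent to fluctuations caused by the random initialization. d'Ascoli, Refinetti, Biroli and Krzakala [1] made this quantitative with a replica computation for random features regression. They found that the peak consists entirely of variance and that the bias is constant beyond the threshold. An infinite ensemble then performs like one infinitely wide network.

To see whether this describes actual lazy networks, they ran experiments on CIFAR-10. These experiments depart from the computation in three ways: the inputs are not Gaussian, the hidden weights are trained, and the task is classification. We give an exact theory that allows all three, for networks with one hidden layer.

**Contributions.**

- We determine the test error of lazy networks and of their ensembles, for arbitrary bounded inputs and general smooth convex losses and metrics (Theorem 1). The training set is deterministic, and Gaussian equivalence is not assumed.
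- We deduce the bias and the initialization variance (Corollary 2).
- We identify what the infinite ensemble computes (Corollary 3). This explains the plateau of [1] and shows that it is not a general property of lazy training (Proposition 4).

There are three restrictions. The activation must be very smooth: ReLU can be approximated to any accuracy but is not itself covered. The ridge and the curvature of the loss may vanish, but only as small powers of the width. When the hidden weights are trained, the input dimension must be at most a small power of the width.

**Related work.** For isotropic data and the square loss, the test error of random features was derived in [4], and its decomposition was refined in [5, 6]. Loureiro et al. [7] treated ensembles with convex losses in a Gaussian covariate model. Universality theorems [8, 9] justify such models for particular input distributions. Convex learning on non-Gaussian i.i.d. samples is studied in [10].

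Exact results for deterministic data have concerned the square loss. They assume a normalized data matrix of bounded operator norm [11] or Gaussian process features [12]. Dern et al. [13] argue that ridgeless ensembles reproduce the kernel predictor in general. For a quadratic loss and scalar features, our first equation reduces to the leverage equation that Niu et al. [14] obtained for row sampling with logarithmic oversampling.

For trained hidden weights and isotropic data, Montanari and Zhong [15] showed convergence to the kernel predictor when parameters far outnumber samples. Benigni and Paquette [16] computed the spectrum of the tangent kernel when width and dimension are proportional.

Our proof adapts leave-one-out expansions [17], adaptive interpolation [18], and a coupling argument for uniqueness in the spirit of [19].

## 2 Model

A network of width $m$ has neurons $a\,\sigma(\omega\cdot x)$ on $\mathbb R^D$, with independent standard Gaussian initial weights $w=(a,\omega)$. In the lazy regime [3] it is replaced by its linearization

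$$f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m\varphi(w_j,x)\cdot\theta_j,\qquad \theta_j\in\mathbb R^r .$$

If all weights are trained, then $\varphi(w,x)=(\sigma(\omega\cdot x),\,a\sigma'(\omega\cdot x)x)$ and $r=D+1$. If only the output weights are trained, then $\varphi=\sigma(\omega\cdot x)$ and $r=1$. The latter is the random features model of [1]. In both cases there are $P=mr$ parameters, and the infinite-width kernel is $k(x,x')=\mathbb E_w\,\varphi(w,x)\cdot\varphi(w,x')$.

Given inputs $x_1,\dots,x_N$, the trained predictor $\hat f$ minimizes

$$\sum_{i=1}^N\ell_i(f_\theta(x_i))+\frac12|\theta|^2. \tag{1}$$

The labels and the ridge are absorbed in the losses. For instance, ridge regression is $\ell_i(z)=(z-y_i)^2/2\lambda$. We evaluate $\hat f$ on test inputs $x'_1,\dots,x'_N$ through metrics $h_i$, such as $h_i(z)=(z-y'_i)^2$.

**Assumptions.** Fix $\beta\ge1$ and write $\Omega=m^c$, where $c$ is the constant of Theorem 1.

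- **(A1)** All inputs satisfy $|x|\le\beta$, and $|\sigma^{(n)}(u)|\le\beta^{n+1}(1+|u|)^\beta$ for all $n\ge0$.
- **(A2)** $r\le\Omega$ and $m/\Omega\le N\le\Omega m$.
- **(A3)** $\ell_i\ge0$, $\ell_i''\ge1/\Omega$, $\sum_i\ell_i(0)\le\Omega N$ and $\sum_ih_i'(0)^2\le\Omega N$. The derivatives of orders 2, 3 and 4 of $\ell_i$ and $h_i$ are bounded by $\Omega$.
- **(A4)** Every $f$ in the reproducing kernel Hilbert space of $k$ satisfies $\sum_if(x_i')^2\le\Omega\big(\sum_if(x_i)^2+\|f\|_k^2\big)$.

Assumption (A1) holds for polynomials, for sinusoids, and for any Lipschitz function convolved with a band-limited Schwartz function. Assumption (A2) allows $P/N$ on either side of 1, and does not restrict $D$ for random features. Assumption (A3) covers the square loss. It also covers the logistic and smoothed hinge losses after adding the vanishing term $z^2/2\Omega$. Assumption (A4) only asks that the training inputs cover the test inputs, and is automatic for i.i.d. data.

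## 3 Analytical results

**The effective model.** For a function $M(w)$ with values in the positive semidefinite $r\times r$ matrices, set

$$k_M(x,x')=\mathbb E_w\,\varphi(w,x)^\top M(w)\,\varphi(w,x'),$$

and let $\Sigma_M$ be the Gram matrix of $k_M$ on the training inputs. Given two such functions $M$ and $S$, draw a centered Gaussian process $\xi$ with covariance $k_S$ and define

$$f_\star=\xi+\sum_i\alpha_i\,k_M(\cdot,x_i),\qquad \alpha_i=-\ell_i'(f_\star(x_i)). \tag{2}$$

This is the kernel machine with kernel $k_M$, started from $\xi$. Let $G=(\Delta^{-1}+\Sigma_M)^{-1}$, where $\Delta=\operatorname{diag}\,\ell_i''(f_\star(x_i))$. Let $V(w)$ be the $N\times r$ matrix with rows $\varphi(w,x_i)^\top/\sqrt m$. The order parameters are

$$L(w)=V(w)^\top\,\mathbb E[G]\,V(w),\qquad Q(w)=V(w)^\top\,\mathbb E[\alpha\alpha^\top]\,V(w),$$

and the self-consistent equations are

$$M=(I+L)^{-1},\qquad S=MQM. \tag{3}$$

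To interpret them, insert a new neuron $w$ into the trained network. It feels the force $V^\top\alpha$ and meets the stiffness $I+L$, so it moves by $MV^\top\alpha$. The matrix $S$ is the second moment of this displacement. The equations involve the training set only.

**Main result.** Let $\hat f^{K}$ be the average of $K$ independently initialized networks trained on the same data. Let $f_\star^{K}$ be the average of $K$ independent copies of $f_\star$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for $m\ge m_0(\beta)$, under (A1)–(A3).*

*(i) Equations (3) have a solution, and all solutions give the same law for $f_\star$.*

*(ii) If (A4) holds, then for every $K\ge1$,*

$$\left|\frac1N\sum_{i=1}^N\mathbb E\,h_i\big(\hat f^{K}(x_i')\big)-\frac1N\sum_{i=1}^N\mathbb E\,h_i\big(f_\star^{K}(x_i')\big)\right|\le m^{-c}.$$

*(iii) If the training and test inputs are i.i.d. from any distribution, then (A4) fails with probability $O(m^{-p})$ for every $p$.*

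The expectations in (ii) are over the initialization and over $\xi$, with the data fixed. For i.i.d. data, averaging over the test points gives the population test error. Choosing $x_i'=x_i$ gives the distribution of the outputs on the training set.

Part (i) is proved in Appendix A and parts (ii) and (iii) in Appendix B. The proof of (ii) has three steps.

1. *Delocalization.* Whatever the data, a new neuron changes every output by about $m^{-1/2}$ at most. Its effect on the minimum of (1) is therefore a quadratic expression in the order parameters.
2. *Replacement.* We exchange the neurons one at a time for small pieces of the effective model, each chosen according to the current order parameters.
3. *Matching bounds.* One rule for choosing the pieces gives an upper bound on the minimum, and another gives a matching lower bound. Perturbing (1) by the test metric then yields the test error.

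## 4 Analysis of bias and variance

Write $\bar f=\mathbb E f_\star$ and $v(x)=\operatorname{Var}f_\star(x)$.

**Corollary 2.** *Under (A1)–(A4), for test labels with $4\sum_iy_i'^2\le\Omega N$,*

$$\frac1N\sum_i\big(\mathbb E\hat f(x_i')-\bar f(x_i')\big)^2\le m^{-2c},$$

$$\frac1N\sum_i\mathbb E\big(y_i'-\hat f^K(x_i')\big)^2=\frac1N\sum_i\Big[\big(y_i'-\bar f(x_i')\big)^2+\frac{v(x_i')}K\Big]+O(m^{-c}).$$

*Proof.* Apply Theorem 1 to $h_i(z)=g_iz$ and maximize over $|g|^2=N$. Then apply it to $h_i(z)=(y_i'-z)^2$. ∎

The term $v/K$ is the initialization variance. When the training set is random, the remaining term splits into the bias and the variance due to sampling and label noise. Both are functionals of $\bar f$.

**Square loss.** For ridge regression, $G=(\Sigma_M+\lambda I)^{-1}$ is deterministic and the equation for $M$ closes on itself. The equation for $S$ is then linear, because $\mathbb E\alpha\alpha^\top=G(yy^\top+\Sigma_S)G$, and $f_\star$ is a Gaussian process. For other losses the two equations are coupled.

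## 5 On the effect of ensembling

**Corollary 3.** *The function $\bar f$, which describes the infinite ensemble, minimizes*

$$\sum_i\tilde\ell_i(f(x_i))+\frac12\|f\|_{k_M}^2,\qquad\text{where }\ \tilde\ell_i(z)=\mathbb E\,\ell_i\big(z+f_\star(x_i)-\bar f(x_i)\big).$$

*Proof.* Averaging (2) gives $\bar f=-\sum_i\tilde\ell_i'(\bar f(x_i))\,k_M(\cdot,x_i)$. This is the optimality condition of the stated convex problem. ∎

Finite width thus leaves two traces that ensembling does not erase. The kernel $k$ becomes $k_M$, and the loss is convolved with the fluctuations of a single network.

**Origin of the plateau.** The trace of $I-M=ML$ gives the sum rule

$$m\,\mathbb E_w\operatorname{tr}(I-M)=\mathbb E\operatorname{tr}\Sigma_MG\le N .$$

Suppose that the loss is quadratic and that $M=\mu I$ for a constant $\mu$. Smoothing then only adds a constant to the loss, so $\bar f$ is kernel ridge regression with kernel $k$ and ridge $\lambda/\mu$, as in [12]. For $P>N$ the sum rule gives $\mu\ge1-N/P$. The effective ridge therefore vanishes with $\lambda$, and the dependence on the width disappears. This is the plateau of [1].

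**Failure of the plateau.** Take random features with $\sigma=\sin$, inputs $x_i=e_i$, and test inputs $x_i'=\rho e_i+\sqrt{1-\rho^2}\,e_{N+i}$ with $0<\rho\le1$. By symmetry we may take all labels equal to $+1$. Let $\psi$ be a smoothed hinge: convex, positive on $z<1$, zero on $z\ge1$, with bounded derivatives of orders 2 to 4. Use the nearly unregularized loss $\ell(z)=m^{c/2}\psi(z)+m^{-c}z^2/2$.

**Proposition 4.** *Let $P/N\to\gamma>1$, and let $Z$ be standard Gaussian. In mean square over $i$,*

$$\mathbb E\hat f(x_i')\longrightarrow\frac{\sinh\rho}{\sinh1}\;\mathbb E\max(\sqrt v\,Z,1),\qquad\text{where }\ \gamma=\mathbb E\big(v^{-1/2}-Z\big)_+^2 .$$

*The limit is strictly decreasing in $\gamma$.*

The equation for $v$ is Gardner's capacity formula [20].

*Proof.* Here $k(x,x')=e^{-1}\sinh(x\cdot x')$, so the Gram matrix of all the inputs is bounded and (A4) holds. Put $s=e^{-1}\sinh1$ and $\phi=(\sin\omega_i)_{i\le N}$.

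The map used to construct a solution in Appendix A preserves the class where $\mathbb EG=gI$ and $\mathbb E\alpha\alpha^\top$ is permutation invariant. We take a solution in this class. Then $M=(1+g|\phi|^2/m)^{-1}$ and $\Sigma_M=\kappa I$.

By Hoeffding's inequality, $M=(1+o(1))\mu$ with $\mu=(1+gs/\gamma)^{-1}$, outside an event of probability $O(m^{-p})$ for every $p$. Hence $\kappa=(1+o(1))\mu s$. Since $g\le1/\kappa$, we get $\mu\ge1-1/\gamma-o(1)$.

At each training point, $f_\star+\kappa\ell'(f_\star)=\xi$, where $\xi$ has variance

$$v_m=\mathbb E_w[\phi_1^2S]=(1+o(1))\,\gamma^{-1}\kappa^2\,\mathbb E\alpha_1^2=(1+o(1))\,\gamma^{-1}\,\mathbb E(f_\star-\xi)^2 .$$

As $m\to\infty$ we have $f_\star\to\max(\xi,1)$, and $|f_\star-\xi|\le(1-\xi)_++o(1)(1+|\xi|)$. Thus $\gamma v_m\le(1+o(1))(1+v_m)$, so $v_m$ is bounded. Every limit point satisfies $\gamma v=\mathbb E(1-\sqrt vZ)_+^2$. This equation has a unique solution, which is strictly decreasing in $\gamma$.

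By sign symmetry $k_M(x_i',x_j)=0$ for $j\ne i$, so $\bar f(x_i')=k_M(x_i',x_i)\,\kappa^{-1}\,\mathbb Ef_\star(x_i)$. The prefactor tends to $\sinh\rho/\sinh1$, and Corollary 2 concludes. ∎

## References

[1] S. d'Ascoli, M. Refinetti, G. Biroli, F. Krzakala. Double trouble in double descent: bias and variance(s) in the lazy regime. arXiv:2003.01054.

[2] M. Geiger et al. Scaling description of generalization with number of parameters in deep learning. *J. Stat. Mech.*, 2020.

[3] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[4] S. Mei, A. Montanari. The generalization error of random features regression. *Comm. Pure Appl. Math.*, 2022.

[5] B. Adlam, J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. *NeurIPS*, 2020.

[6] L. Lin, E. Dobriban. What causes the test error? Going beyond bias-variance via ANOVA. *JMLR*, 2021.

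[7] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance & ensemble of learners. *ICML*, 2022.

[8] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 2023.

[9] A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[10] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[11] C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.*, 2018.

[12] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.

[13] N. Dern, J. Cunningham, G. Pleiss. Theoretical limitations of ensembles in the age of overparameterization. *ICML*, 2025.

[14] C. Niu, Z. Liao, Z. Ling, M. Mahoney. Fundamental bias in inverting random sampling matrices. arXiv:2502.13583.

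[15] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.

[16] L. Benigni, E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.

[17] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, 2018.

[18] J. Barbier, N. Macris. The adaptive interpolation method. *Probab. Theory Relat. Fields*, 2019.

[19] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 2023.

[20] E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 1988.

[21] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

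## Appendix A. Existence and uniqueness

In this appendix, functions are identified with their values on the training inputs, and $\mathcal L(f)=\sum_i\ell_i(f_i)$. Differentiating (2) gives $\partial\alpha/\partial\xi=-G$, with $0\preceq G\preceq\Omega I$. For any centered $\xi'$ jointly Gaussian with $\xi$, integration by parts therefore gives

$$\mathbb E\,\alpha\cdot\xi'=-\operatorname{tr}\big(\mathbb E[G]\;\mathbb E[\xi\xi'^\top]\big). \tag{4}$$

**Existence.** Fix $T>2\Omega\mathcal L(0)$. Consider the pairs of $N\times N$ matrices with $0\preceq\bar G\preceq\Omega I$, $Y\succeq0$ and $\operatorname{tr}Y\le T$. For such a pair, form (2) with

$$M=(I+V^\top\bar GV)^{-1},\qquad S=MV^\top YVM .$$

Map the pair to $(\mathbb EG,\ \tau\,\mathbb E\alpha\alpha^\top)$, where $\tau=\min(1,T/\mathbb E|\alpha|^2)$. This map is continuous, so by Brouwer's theorem it has a fixed point. There $S=\tau MQM$, and (4) gives

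$$\mathbb E\,\alpha\cdot f_\star=m\,\mathbb E_w\operatorname{tr}(MQ-LS)=m\,\mathbb E_w\operatorname{tr}\big[MQM(I+(1-\tau)L)\big]\ge0 .$$

Convexity gives $\mathcal L(f_\star)+\alpha\cdot f_\star\le\mathcal L(0)$. Moreover $|\alpha|^2\le2\Omega\mathcal L(f_\star)$, because $\ell_i\ge0$ and $\ell_i''\le\Omega$. Hence $\mathbb E|\alpha|^2<T$, so $\tau=1$ and (3) holds.

The same computation shows that every solution satisfies

$$\mathbb E\,\alpha\cdot f_\star=m\,\mathbb E_w\operatorname{tr}S\le\mathcal L(0),\qquad\mathbb E|\alpha|^2\le2\Omega\mathcal L(0). \tag{5}$$

**Uniqueness.** Take two solutions, the second marked with primes. Put $\theta=MV^\top\alpha$ and $\theta'=M'V^\top\alpha'$. Consider the compact convex set of matrices $X$ such that

$$\begin{pmatrix}\mathbb E\alpha\alpha^\top&X\\X^\top&\mathbb E\alpha'\alpha'^\top\end{pmatrix}\succeq0 .$$

Each such $X$ defines a Gaussian coupling of $\xi$ and $\xi'$, with cross-covariance $\mathbb E_w\,\varphi(w,x)^\top MV^\top XVM'\varphi(w,x')$. The map $X\mapsto\mathbb E\alpha\alpha'^\top$ is continuous and preserves the set, so it has a fixed point. For that coupling, (4) gives

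$$\mathbb E\,\alpha\cdot f_\star'=m\,\mathbb E\,\theta^\top(I+L)\theta'-m\,\mathbb E\,\theta^\top L\theta'=m\,\mathbb E\,\theta\cdot\theta',$$

and likewise for the other three products. By convexity of $\mathcal L$,

$$m\,\mathbb E|\theta-\theta'|^2=\mathbb E(\alpha-\alpha')\cdot(f_\star-f_\star')\le0 .$$

Hence $\theta=\theta'$, and $\xi-\xi'$ has zero covariance. Since $f_\star=\xi+\sqrt m\,\mathbb E_w\,\varphi(w,\cdot)\cdot\theta(w)$, the two predictors coincide. ∎

## Appendix B. Proof of the main result

### B.1 Toolkit

From now on $V(w)$ has $2N$ rows, one for each training and test input. Put

$$\Sigma=m\,\mathbb E_wVV^\top,\qquad R=(I+\Sigma)^{1/2}.$$

We fix a solution of (3), mark its quantities with a star, and extend $\alpha_\star$ and $G_\star$ by zeros on the test inputs.

The letter $C$ denotes absolute constants, independent of $c$. An event is *negligible* if its probability is $O(m^{-p})$ for every $p$. All variables whose expectations we take have moments bounded by powers of $m$, so negligible events contribute $O(m^{-p})$ to these expectations.

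By (A1), $|\varphi(w,x)|$ has uniformly bounded moments. The set $\mathcal T_0=\{w:\|V(w)\|_F\le\Omega\}$ therefore has negligible complement.

**Lemma 5 (delocalization).** *For each fixed $z\in\mathbb R^{2N}$, we have $|V(w)^\top z|\le\Omega|Rz|/\sqrt m$ outside a negligible set of $w$, uniformly in $z$. If $z$ is random and independent of $w$, then $\mathbb E_z|V(w)^\top z|^2\le\Omega\,\mathbb E|Rz|^2/m$ outside a negligible set of $w$.*

*Proof.* By (A1) and Gaussian integration by parts, the component of $\varphi(\cdot,x)$ in the $n$th Wiener chaos has $L^2$ norm at most $C_\beta^{n+1}/\sqrt{n!}$. By hypercontractivity [21], a vector-valued Gaussian polynomial of degree $q$ has $L^p$ norm at most $(p-1)^{q/2}$ times its $L^2$ norm.

Fix $p\ge2$ and take $q=\lceil4\log m/\log\log m\rceil$. The part of $V^\top z$ of degree at most $q$ has $L^p$ norm at most $m^{o(1)}(z^\top\Sigma z/m)^{1/2}$. The part of $\varphi(\cdot,x)$ of higher degree has $L^p$ norm at most $m^{-2+o(1)}$, and so contributes at most $|z|/\sqrt m$. Hence

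$$\|V^\top z\|_{L^p}\le m^{o(1)}|Rz|/\sqrt m .$$

Markov's inequality gives the first claim. For the second, apply Minkowski's inequality before Markov's. ∎

We use the matrix Bernstein inequality [22] in the following form. Let $X_j$ be independent centered symmetric $2N\times2N$ matrices, with $\|X_j\|$ and $\|\sum_j\mathbb EX_j^2\|$ both $O(1/\Omega)$. Then $\|\sum_jX_j\|\le1/2$ outside a negligible event.

Apply this to the matrices $V(w_j)V(w_j)^\top1_{\mathcal T_0}(w_j)$, centered and conjugated by $(\frac nm\Sigma+\Omega^3I)^{-1/2}$. For $n\le m$ we obtain, outside a negligible event,

$$\frac n{2m}\Sigma-\Omega^3I\ \preceq\ \sum_{j\le n}V(w_j)V(w_j)^\top\ \preceq\ 2\Sigma+\Omega^3I. \tag{6}$$

**Proof of Theorem 1(iii).** Condition on the unordered pairs $\{x_i,x_i'\}$. The rows $s_i,s_i'$ of $\Sigma^{1/2}$ have bounded norm. Let $T=\sum_is_is_i^\top$ and $T'=\sum_is_i's_i'^\top$, so that $T+T'=\Sigma$. By exchangeability, $T'-T$ is a sum of fixed matrices with independent random signs.

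After conjugation by $(\Sigma+\Omega I)^{-1/2}$, Bernstein's inequality gives $T'-T\preceq\frac12(T+T'+\Omega I)$, that is, $T'\preceq3T+\Omega I$. On the inputs, each $f$ equals $\Sigma^{1/2}z$ for some $z$ with $|z|\le\|f\|_k$. This proves (A4). ∎

**Bounds on the solution.** On $\mathcal T_0$ we have $L_\star\preceq\Omega^3I$, and $Q_\star=(I+L_\star)S_\star(I+L_\star)$. With (5), this gives $\mathbb E_w\operatorname{tr}Q_\star\le\Omega^C$, and hence $\mathbb E|R\alpha_\star|^2\le\Omega^Cm$. By Lemma 5, there is a set $\mathcal T\subset\mathcal T_0$ with negligible complement on which $Q_\star,S_\star\preceq\Omega^CI$.

### B.2 Hybrid networks

Assume without loss of generality that $h_i(0)=0$. For small $t$ of either sign, let

$$\mathcal L_t(f)=\sum_i\ell_i(f_i)+t\sum_ih_i(f_{N+i}).$$

A *system* is a matrix $A$ with $2N$ rows together with a vector $\xi$. Its value is

$$W=\min_\theta\Big\{\mathcal L_t(A\theta+\xi)+\tfrac12|\theta|^2\Big\},$$

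which depends on $A$ only through $AA^\top$.

We build systems from independent *units*. A unit $(U,\zeta)$ appends the columns $U$ to $A$ and adds $\zeta$ to $\xi$. There are two kinds.

- A *real* unit has $U=V(w_j)$ and $\zeta=0$.
- An *effective* unit is specified by deterministic functions $M_j(w)$ and $S_j(w)$. It has $U=(\mathbb E_wVM_jV^\top)^{1/2}$ and $\zeta\sim\mathcal N(0,\mathbb E_wVS_jV^\top)$.

We require $0\preceq M_j,S_j\preceq\Lambda I$ everywhere, and $M_j\succeq\mu I$ outside a negligible set. Here $\mu\le1$ and $\max(\Omega,1/\mu)\le\Lambda\le m$.

Write $X\prec Y$ if $|X|\le\Lambda^CY$ outside a negligible event. For effective units the following is immediate, and for real units it is Lemma 5: for each $z$ independent of the unit,

$$\|U\|+|\zeta|\prec1,\qquad|U^\top z|+|\zeta\cdot z|\prec|Rz|/\sqrt m. \tag{7}$$

Call a system *regular* if

$$\mu\,\Omega^{-4}R^2\preceq I+AA^\top\preceq\Lambda^4R^2,\qquad|R^{-1}\xi|^2\le\Lambda^4m. \tag{8}$$

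By (6), a system with between $m-2$ and $m$ units is regular outside a negligible event. On irregular systems we set $W$ and the quantities $\alpha,G$ below to zero.

**Strong convexity.** Assume $|t|\le\Lambda^{-C_0}$ for a large absolute $C_0$. Take a regular system, and let $\Delta=\nabla^2\mathcal L_t$ at any point. For $g=Rz+A\vartheta$, assumption (A4), the bound $\|R-\Sigma^{1/2}\|\le1$ and (8) give

$$|g_{\rm test}|^2\prec|g_{\rm train}|^2+|z|^2+|\vartheta|^2 .$$

Consequently

$$g^\top\Delta g+|\vartheta|^2\ \ge\ \frac{|g_{\rm train}|^2}{2\Omega}+\frac{|\vartheta|^2}2-|t|\Lambda^C|z|^2. \tag{9}$$

Taking $z=0$ shows that the Hessian $H=A^\top\Delta A+I$ dominates $\Lambda^{-C}(A^\top A+I)$. We will repeatedly use the following consequence.

> **(SC)** Suppose the gradient at some point equals $A^\top e+e'$. Then the parameters and the outputs there differ from the optimal ones by $\prec|e|+|e'|$, and the objective exceeds its minimum by $\prec(|e|+|e'|)^2$.

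**Response.** Let $\hat\theta$ be the minimizer, $f$ the outputs, and $\alpha=-\nabla\mathcal L_t(f)$, so that $\hat\theta=A^\top\alpha$. With $\Delta$ and $H$ evaluated at $f$, define

$$J=I-AH^{-1}A^\top\Delta,\qquad G=\Delta J\preceq\Delta .$$

For every vector $v$,

$$v^\top Gv=\min_\vartheta\big\{(v+A\vartheta)^\top\Delta(v+A\vartheta)+|\vartheta|^2\big\}. \tag{10}$$

The minimum is attained at $\vartheta=-A^\top Gv$, where $v+A\vartheta=Jv$. By (9), every unit satisfies $I+U^\top GU\succeq I/2$ outside a negligible event. The same holds with $U=V(w)$ for all $w\in\mathcal T_0$. We also have

$$\|JR\|\prec1,\qquad\|RGR\|\prec1,\qquad|f|+|R\alpha|\prec\sqrt m. \tag{11}$$

Indeed, the matrices $J$, $JA=AH^{-1}$ and $A^\top GA=I-H^{-1}$ all have norm $\prec1$, and (8) gives the first two bounds. For the third, (8) provides $\theta_0$ with $|\theta_0|+|A\theta_0+\xi|\prec\sqrt m$. Applying (SC) at $\theta_0$ gives $|f|+|\hat\theta|\prec\sqrt m$. Hence $|\alpha|+|A^\top\alpha|\prec\sqrt m$, and we use (8) once more.

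### B.3 Adding one unit

**Lemma 6.** *Add an independent unit $(U,\zeta)$ to a system with $m-2$ or $m-1$ units. Let $b$ minimize*

$$q(b)=-\alpha\cdot d+\tfrac12d^\top Gd+\tfrac12|b|^2,\qquad d=Ub+\zeta .$$

*Then $|b|\prec1$ and $|Jd|_\infty\prec m^{-1/2}$. The new value $W'$ and the new outputs $f'$ satisfy*

$$W'-W-q(b)\prec m^{-1/2},\qquad|f'-f-Jd|\prec m^{-1/2}.$$

*Proof.* We have $b=(I+U^\top GU)^{-1}U^\top(\alpha-G\zeta)$, so $|b|\prec1$ by (7) and (11). Applying (7) to each row of $J$ gives $|Jd|_\infty\prec m^{-1/2}$.

Replace $\mathcal L_t$ by its second-order expansion at $f$. By (10), the resulting problem has minimizer $(\hat\theta-A^\top Gd,\ b)$, outputs $f+Jd$ and value $W+q(b)$.

At this point, the true objective differs from the expanded one by $\prec\sum_i|(Jd)_i|^3\prec m^{-1/2}$. The true gradient is $[A,U]^\top e$ with $|e_i|\prec(Jd)_i^2$, so $|e|\prec m^{-1/2}$. Apply (SC) to the enlarged system. ∎

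For a system $\mathcal Z$ with $m-1$ units, define

$$L(w)=V^\top\mathbb E[G]V,\qquad Q(w)=V^\top\mathbb E[\alpha\alpha^\top]V .$$

On $\mathcal T_0$ we have $I/2\preceq I+L\preceq(1+\Omega^3)I$.

**Lemma 7.** *For $w$ independent of $\mathcal Z$, $\ \mathbb E\,\|V(w)^\top GV(w)-L(w)\|_F^2\prec1/m$.*

*Proof.* By the Efron–Stein inequality and polarization, it suffices to prove the following: for $v=V(w)e$ with $e$ a fixed unit vector, restoring one deleted unit changes $v^\top Gv$ by $\prec1/m$.

Let unprimed quantities refer to the system without the unit $(U,\zeta)$, and primed ones to the system with it. By (7) and (11), $|Jv|_\infty\prec m^{-1/2}$. Lemma 6 and Taylor's formula give

$$\Delta'_{ii}-\Delta_{ii}=\eta_i\,(Jd)_i+\varepsilon_i,\qquad\sum_i|\varepsilon_i|\prec1,\qquad\|\Delta'-\Delta\|\prec m^{-1/2},$$

where $\eta_i$ is the third derivative of $\mathcal L_t$ in coordinate $i$ at $f$.

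Now evaluate the primed problem (10) at the point $(-A^\top Gv,\ 0)$. Half of its gradient there is

$$[A,U]^\top(\Delta'-\Delta)Jv+(0,\ U^\top Gv).$$

Both $|(\Delta'-\Delta)Jv|$ and $|U^\top Gv|$ are $\prec m^{-1/2}$. By (SC), which applies equally to this quadratic problem,

$$v^\top G'v-v^\top Gv-\sum_i(\Delta'_{ii}-\Delta_{ii})(Jv)_i^2\prec1/m .$$

In the sum, the terms $\varepsilon_i$ contribute $\prec1/m$. What remains is $g^\top J(Ub+\zeta)$, where $g_i=\eta_i(Jv)_i^2$. The vector $g$ is independent of the unit and satisfies $|g|\prec m^{-1/2}$. By (7) and (11), this term is $\prec|RJ^\top g|/\sqrt m\prec1/m$. ∎

Write $F_t=\mathbb EW$.

**Lemma 8.** *Up to errors $\prec m^{-1/2}$, adding a real unit to $\mathcal Z$ changes $F_t$ by*

$$-\tfrac12\,\mathbb E_w\big[1_{\mathcal T_0}\operatorname{tr}(I+L)^{-1}Q\big],$$

*and adding an effective unit $(M_j,S_j)$ changes it by*

$$\tfrac12\,\mathbb E_w\operatorname{tr}(S_jL-M_jQ).$$

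*Proof.* For a real unit, $\min q=-\frac12u^\top(I+V^\top GV)^{-1}u$ with $u=V^\top\alpha$ and $|u|\prec1$. By Lemma 7 we may replace $V^\top GV$ by $L(w)$. We then average over $\alpha$.

For an effective unit, $\|R^{-1}U\|\prec m^{-1/2}$, so $\|U^\top GU\|\prec1/m$ and $|U^\top G\zeta|\prec m^{-1/2}$. Up to an error $\prec m^{-1/2}$,

$$\min q=-\alpha\cdot\zeta+\tfrac12\zeta^\top G\zeta-\tfrac12|U^\top\alpha|^2 .$$

The first term has mean zero, and the other two give the claim. ∎

Let $\mathcal Z_n$ be the system whose units $1,\dots,n$ are real and whose remaining units, up to $m$, are effective. Thus $\mathcal Z_m$ is the network. Let $L_n,Q_n$ be the order parameters of $\mathcal Z_n$ with unit $n$ deleted. They depend only on the pairs $(M_j,S_j)$ with $j>n$. We may therefore choose $(M_n,S_n)$ as a function of $(L_n,Q_n)$, in the order $n=m,\dots,1$.

Finally, set

$$\mathcal E=\mathbb E\,\mathcal L_0(f_\star)+\frac m2\,\mathbb E_w\operatorname{tr}S_\star .$$

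### B.4 Upper bound

Choose $M_n=(I+L_n)^{-1}$ and $S_n=S_\star$ on $\mathcal T$, and set both to zero elsewhere. These choices are admissible with $\Lambda=1/\mu=\Omega^C$. Lemma 8 gives

$$F_t(\mathcal Z_n)=F_t(\mathcal Z_{n-1})-\tfrac12\,\mathbb E_w\operatorname{tr}S_nL_n+O(\Omega^Cm^{-1/2}).$$

It remains to bound $F_t(\mathcal Z_0)$. Represent the columns of unit $j$ by the map $\vartheta\mapsto\mathbb E_wVM_j^{1/2}\vartheta(w)$ on square-integrable functions $\vartheta$. This leaves $AA^\top$ unchanged. Couple $\xi_\star$ with the noise of $\mathcal Z_0$ by adding to the latter the missing independent Gaussian contribution of $\mathcal T^c$.

Use the trial parameters $\vartheta_j=M_j^{-1/2}M_\star V^\top\alpha_\star$ on $\mathcal T$, and zero elsewhere. Their outputs equal $f_\star$, up to an error whose second moment is $O(m^{-p})$ for every $p$. Their expected penalty is $\frac12\sum_j\mathbb E_w\operatorname{tr}S_j(I+L_j)$.

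When we sum over the steps, the terms containing $L_j$ cancel. For $|t|\le\Omega^{-C}$ we obtain

$$F_t(\mathcal Z_m)\le\mathcal E+t\sum_i\mathbb E\,h_i(f_\star(x_i'))+\Omega^C\sqrt m. \tag{12}$$

### B.5 Lower bound

Take $t=0$, so that $L_n\succeq0$. Let $\delta=m^{-a}$ for a small absolute constant $a$, with $c$ much smaller than $a$. Define

$$\tilde Q=Q_\star+\delta I,\qquad\hat M=(I+L_n)^{-1},\qquad\hat S=\hat MQ_n\hat M .$$

On the subset of $\mathcal T$ where $\|Q_n\|\le\Omega^{C_1}/\delta$, choose

$$S_n=\hat S+\delta I,\qquad M_n=\tilde Q^{-1/2}\big(\tilde Q^{1/2}S_n\tilde Q^{1/2}\big)^{1/2}\tilde Q^{-1/2}.$$

Set both to zero elsewhere. The absolute constant $C_1$ is fixed below.

The identity $S_n=M_n\tilde QM_n$ then holds everywhere. On the subset, it gives

$$\frac{\delta}{\|\tilde Q\|}\,I\preceq M_n^2\preceq\frac{\|S_n\|}{\delta}\,I .$$

The choices are therefore admissible with $\mu=\delta\,\Omega^{-C}$ and $\Lambda=\Omega^{C_1+C}/\delta$, provided that the subset has negligible complement. We verify this by induction, after deriving the one-step inequality.

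**One step.** On the subset, direct expansion gives

$$-\operatorname{tr}\hat MQ_n=-\operatorname{tr}M_nQ_n+\operatorname{tr}\hat S\,(L_n+I-M_n^{-1})+\operatorname{tr}\big[(M_n-\hat M)M_n^{-1}(M_n-\hat M)Q_n\big].$$

The last term is nonnegative. Replacing $\hat S$ by $S_n$ costs at most $\delta\operatorname{tr}(I+L_n)\le\Omega^C\delta$. Choose $a$ small enough that the error $\Lambda^Cm^{-1/2}$ in Lemma 8 is at most $\delta$. Then

$$F_0(\mathcal Z_n)\ge F_0(\mathcal Z_{n-1})+c_n-\Omega^C\delta,\qquad c_n=\tfrac12\,\mathbb E_w\operatorname{tr}\big[(M_n^2-M_n)\tilde Q\big]. \tag{13}$$

**The induction.** Suppose that the units $j>n$ are admissible and satisfy (13). Since $M_j^2-M_j\succeq-I/4$, we have $c_j\ge-\Omega^C$. Together with $F_0(\mathcal Z_m)\le\mathcal L_0(0)$, this gives $F_0(\mathcal Z_n)\le\Omega^Cm$.

By Lemma 8, deleting unit $n$ adds at most $\Lambda^C\le m$ to this value. For the system with unit $n$ deleted, it follows that $\mathbb E(|\alpha|^2+|\hat\theta|^2)\le\Omega^Cm$. The left inequality of (8) then gives $\mathbb E|R\alpha|^2\le\Omega^Cm/\delta$.

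By Lemma 5, $\|Q_n\|\le\Omega^C/\delta$ outside a negligible set. This exponent $C$ does not depend on $C_1$, so taking $C_1$ at least as large closes the induction.

**The last system.** We couple the noise $\xi=\sum_j\zeta_j$ of $\mathcal Z_0$ with $\xi_\star=\sum_j\zeta_j^\star$. Independently for each $j$, take $(\zeta_j,\zeta_j^\star)$ jointly Gaussian with

$$\mathbb E\,\zeta_j^\star\zeta_j^{\star\top}=\mathbb E_wVM_\star Q_\star M_\star V^\top,\qquad\mathbb E\,\zeta_j^\star\zeta_j^\top=\mathbb E_wVM_\star Q_\star M_jV^\top .$$

This is a valid covariance structure because $S_j\succeq M_jQ_\star M_j$.

By convexity, $\mathcal L_0(f)\ge\mathcal L_0(f_\star)-\alpha_\star\cdot(f-f_\star)$. Minimizing over $\theta$ shows that the value of $\mathcal Z_0$ is at least

$$\mathcal L_0(f_\star)+\alpha_\star\cdot f_\star-\alpha_\star\cdot\xi-\tfrac12\,\alpha_\star^\top AA^\top\alpha_\star .$$

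We take expectations using (4), (5) and the identity $L_\star M_\star=I-M_\star$. Up to $O(m^{-p})$,

$$F_0(\mathcal Z_0)\ge\mathbb E\,\mathcal L_0(f_\star)+\sum_j\mathbb E_w\operatorname{tr}\Big[S_\star+(I-M_\star)Q_\star M_j-\tfrac12M_jQ_\star\Big].$$

Adding $c_j$ to the $j$th term completes a square. The term becomes

$$\tfrac12\,\mathbb E_w\operatorname{tr}\Big[S_\star+(M_j-M_\star)Q_\star(M_j-M_\star)+\delta\,(M_j^2-M_j)\Big]\ \ge\ \tfrac12\,\mathbb E_w\operatorname{tr}S_\star-\frac{\delta r}8 .$$

Summing (13) over $n$ now gives

$$F_0(\mathcal Z_m)\ge\mathcal E-\Omega^C\delta m. \tag{14}$$

### B.6 Conclusion

Return to $\Lambda=\Omega^C$ and consider the network. Changing the regularity event in this way alters $F_0(\mathcal Z_m)$ only by $O(m^{-p})$.

At the minimizer for $t=0$, the gradient of the perturbed objective is $A^\top e$, with $|e|\prec|t|\sqrt m$ by (A3) and (11). By (SC),

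$$F_t(\mathcal Z_m)\ge F_0(\mathcal Z_m)+t\sum_i\mathbb E\,h_i(\hat f(x_i'))-\Omega^Ct^2m .$$

Combine this with (12) and (14) at $t=\pm\sqrt\delta$, which is allowed because $c$ is much smaller than $a$. The result is

$$\frac1N\left|\sum_i\Big[\mathbb E\,h_i(\hat f(x_i'))-\mathbb E\,h_i(f_\star(x_i'))\Big]\right|\le\Omega^Cm^{-a/2}. \tag{15}$$

This is the case $K=1$. Taking $h_i(z)=z^2$ and using (11) also shows that $\sum_i\mathbb Ef_\star(x_i')^2\le\Omega^Cm$.

For general $K$, replace the members of the ensemble one at a time. Let $T_i$ be the sum of the other $K-1$ members at $x_i'$, and put

$$\tilde h_i(z)=K\,\mathbb E\,h_i\big((z+T_i)/K\big).$$

The functions $\Omega^{-C}\tilde h_i$ satisfy (A3), uniformly in $K$. By (15), each replacement changes the average metric by at most $\Omega^Cm^{-a/2}/K$. The total error is $\Omega^Cm^{-a/2}$, which is at most $m^{-c}$ for $c$ small enough. This proves Theorem 1(ii). ∎
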